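# PPI in Partially-Observed Label Space: A Short Proof of the Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main estimation theorem of Ngnie (2026), which bounds the error of Prediction-Powered Inference (PPI) by a sampling term, a model-error term and a novel-mass term. As printed, the theorem is false, because it omits a regularity property of the root that its proof uses. Starting from one elementary inequality for the hyperbolic cosine, we (i) prove the printed bound for regular roots, with its printed constant, in both the Euclidean and the maximum norm, (ii) handle the dependence created by $K$-fold cross-fitting whenever $N\ge K^2\log(2p/\delta)$, (iii) show that neither regularity nor a restriction $K=O(\sqrt N)$ can be removed, (iv) derive regularity from smoothness at an explicit sample size, and (v) obtain the anytime version with its printed constants. The concentration arguments import only the inequalities of Markov and Ville.

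## 1 Introduction

A deployed system often has many predictions, few labels, and some classes that were absent at training time. Anyone who estimates a population parameter from such data needs to know how much error comes from sampling, from the model and from the unseen classes.

Theorem 4.4 of Ngnie (2026) addresses this question. It states that, with probability at least $1-\delta$, a root $\widehat\theta$ of the PPI estimating equation satisfies

$$
\|\widehat\theta-\theta^\star\|\le 2\kappa\Big(CB\sqrt{\frac{\log(2p/\delta)}{N}}+\bar\Delta_N+B\pi_{\rm nov}\Big),\qquad C=3\Big(1+\frac1{\pi_{\min}}\Big).\tag{1.1}
$$

The notation is recalled in Section 2. We take this to be the main theorem of that paper, and we also treat its sequential companion (Theorem 4.8 there). The paper's conformal statements are not considered here.

The published proof of (1.1), the only one we know, has three gaps. It asserts without proof that the inverse empirical Jacobian has norm at most $2\kappa$. It treats cross-fitted summands as independent. It also ends with $\sqrt2\,C$ in place of $C$, and controls only the largest coordinate.

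Earlier work enters from three directions. The estimator is the augmented inverse-probability-weighted estimator of Robins et al. (1994), in the form used for PPI (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Splitting a cross-fitted score into an oracle part and fold-wise residuals is standard (Chernozhukov et al., 2018). On the concentration side, the hyperbolic-cosine supermartingale is due to Pinelis (1994), combining dependent blocks by convexity goes back to Hoeffding (1963, Section 5), and we assemble linear boundaries as in the stitching method of Howard et al. (2021).

This paper combines these tools into a short proof. First, for a pre-trained model, one moment computation gives (1.1) with exactly the constant $C$ and without $\bar\Delta_N$. Second, under cross-fitting, $\bar\Delta_N$ absorbs the whole variance of the fold residuals, so their dependence costs only a term of order $K/N$. Third, we give counterexamples to the unrestricted statement and a sufficient condition for regularity. Fourth, the same lemma yields the sequential bounds.

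We therefore do not prove the literal statement, which is false. We prove its conclusion, unchanged, under two added conditions, and show that neither can be dropped.

## 2 Setup and notation

The target $\theta^\star\in\mathbb R^p$ solves $\mathbb E\,\Psi(X,Y;\theta^\star)=0$. The Jacobian $J=\mathbb E\,\nabla_\theta\Psi(X,Y;\theta^\star)$ satisfies $\|J^{-1}\|_{\rm op}\le\kappa$. The set $\mathcal Y_{\rm obs}$ of known labels is fixed, and $\pi_{\rm nov}=\Pr(Y\notin\mathcal Y_{\rm obs})$. Ngnie (2026) does not specify the norm, so we allow $\|\cdot\|$ to be either the Euclidean or the maximum norm, with the induced operator norm.

The indicator $\xi_i$ records whether $Y_i$ is observed, $\pi_i$ is its inclusion probability, and $w_i=\xi_i/\pi_i$. Let $\Psi_{\rm obs}$ be the working score, let $m(x;\theta)=\mathbb E[\Psi_{\rm obs}(Y,X;\theta)\mid X=x]$, and let $\widehat m$ be a model for $m$. Define

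$$
\widehat\Psi_i(\theta)=w_i\Psi_{\rm obs}(Y_i,X_i;\theta)+(1-w_i)\,\widehat m(X_i;\theta),\qquad G_N(\theta)=\frac1N\sum_{i=1}^N\widehat\Psi_i(\theta).
$$

An omitted parameter is $\theta^\star$. For $\delta\in(0,1)$ we write

$$
\psi_i=\Psi_{\rm obs}(Y_i,X_i),\quad e_i=\widehat m(X_i)-m(X_i),\quad \bar\Delta_N=\frac1N\sum_i\|e_i\|,\quad \ell=\log\frac{2p}\delta,\quad s=\sqrt{\frac\ell N}.
$$

**Definition 2.1** (Regular root). *A root $\widehat\theta$ of $G_N$ is regular if*

$$
\|\widehat\theta-\theta^\star\|\le2\kappa\,\|G_N(\widehat\theta)-G_N(\theta^\star)\|=2\kappa\,\|G_N(\theta^\star)\|.
$$

This is the inequality that the published proof draws from its unproved Jacobian bound, following its equation (B.1). It always holds in mean estimation, where $G_N(\theta)-G_N(\theta^\star)=\theta-\theta^\star$. Section 4.3 proves it for smooth scores.

## 3 Theoretical framework

In this section the norm is Euclidean and $\varphi(a)=e^a-1-a$. We write $\mathbb E_{t-1}$ for expectation given the past. The first lemma is the supermartingale of Pinelis (1994, Section 3), with a drift term added.

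**Lemma 3.1** (Hyperbolic-cosine bound). *Let $D_1,D_2,\dots$ be adapted random vectors with $\|D_t\|\le b$, and let $S_n=\sum_{t\le n}D_t$. For every $\lambda>0$,*

$$
W_n=\cosh(\lambda\|S_n\|)\,\exp\Big(-\lambda\sum_{t\le n}\|\mathbb E_{t-1}D_t\|-\frac{\varphi(\lambda b)}{b^2}\sum_{t\le n}\mathbb E_{t-1}\|D_t\|^2\Big)
$$

*is a supermartingale with $W_0=1$.*

*Proof.* Let $x=ru$ with $r\ge0$ and $\|u\|=1$. For a vector $h$, write $a=\|h\|$ and $\langle u,h\rangle=ca$ with $|c|\le1$. Then

$$
\|x+h\|^2=\tfrac{1+c}2(r+a)^2+\tfrac{1-c}2(r-a)^2.
$$

The function $\cosh\sqrt z=\sum_n z^n/(2n)!$ is convex on $[0,\infty)$, so

$$
\cosh\|x+h\|\le\cosh r\cosh a+c\sinh r\sinh a\le(1+\varphi(a))\cosh r+\langle u,h\rangle\sinh r.
$$

The second step uses $c\sinh r\,(\sinh a-a)\le\cosh r\,(\sinh a-a)$.

Put $x=\lambda S_{t-1}$ and $h=\lambda D_t$. Since $\varphi(a)/a^2$ is increasing, $\varphi(\lambda\|D_t\|)\le\varphi(\lambda b)\|D_t\|^2/b^2$. Apply $\mathbb E_{t-1}$, then use $\sinh r\le\cosh r$ and $1+y\le e^y$. $\square$

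For independent vectors with $\|D_i\|\le a$, take $b=a$ and $\lambda=1/a$. Since $\varphi(1)<1$ and $e^y\le2\cosh y$,

$$
\mathbb E\,e^{Z/a}\le2\qquad\text{for}\qquad Z=\Big\|\sum_iD_i\Big\|-\sum_i\|\mathbb ED_i\|-\frac1a\sum_i\mathbb E\|D_i\|^2.\tag{3.1}
$$

Bounds of this form can be added under arbitrary dependence.

**Lemma 3.2** (Adding dependent blocks). *Suppose $\mathbb E\,e^{Z_k/a_k}\le2$ for finitely many $k$, with constants $a_k>0$. Then $\sum_kZ_k\le(\sum_ka_k)\log(2/\delta)$ with probability at least $1-\delta$.*

*Proof.* With $A=\sum_ka_k$, convexity gives $\mathbb E\exp(\sum_kZ_k/A)\le\sum_k(a_k/A)\,\mathbb E\,e^{Z_k/a_k}\le2$. Apply Markov's inequality. $\square$

## 4 Prediction-Powered Inference with unobserved labels

### 4.1 Finite-sample guarantees for a batch

**Assumption 4.1** (Boundedness). *For some $B>0$, $\|\psi_i\|\le B$ and $\|e_i\|\le B$ almost surely.*

**Assumption 4.2** (Sampling and cross-fitting). *The triples $(X_i,Y_i,\xi_i)$ are i.i.d., with $\xi_i\perp Y_i\mid X_i$ and $\pi_i=\Pr(\xi_i=1\mid X_i)\ge\pi_{\min}>0$. The indices are split into fixed folds $I_1,\dots,I_K$. The model used on $I_k$ is a function of the data outside $I_k$ and of an auxiliary variable independent of the sample.*

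The case $K=1$ is a pre-trained model. Folds drawn independently of the sample are covered by conditioning.

**Assumption 4.3** (Centering on known labels). $\mathbb E[\psi_i\mathbf 1\{Y_i\in\mathcal Y_{\rm obs}\}]=0$.

The first two assumptions are contained in those of Ngnie (2026). The third is the convention linking $\Psi_{\rm obs}$ to $\theta^\star$ in Appendix B of that paper. We use it only through its consequence

$$
\|\mathbb E\psi_i\|\le B\pi_{\rm nov}.\tag{4.1}
$$

This also holds if $\Psi_{\rm obs}=\Psi$, or if $\Psi_{\rm obs}=\Psi\mathbf 1\{Y\in\mathcal Y_{\rm obs}\}$ with $\|\Psi\|\le B$.

**Theorem 4.4** (Batch bound). *Under Assumptions 4.1–4.3, for every $N$ and $\delta$, each of the following holds with probability at least $1-\delta$.*

*(a) If $K=1$, then $\|G_N(\theta^\star)\|\le CBs+B\pi_{\rm nov}$.*

*(b) For any $K$,*

$$
\|G_N(\theta^\star)\|\le\Big(\frac12+\frac{2+Ks}{\pi_{\min}}\Big)Bs+\bar\Delta_N+B\pi_{\rm nov}.
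$$

*Consequently, if $K=1$ or $N\ge K^2\log(2p/\delta)$, then with probability at least $1-\delta$ every regular root satisfies (1.1). In the Euclidean norm, $2p$ may be replaced by $2$ throughout.*

*Proof.* It suffices to treat the Euclidean norm with $Ns^2=\log(2/\delta)$. The maximum norm then follows by applying the result to each coordinate at level $\delta/p$.

Write $q=\pi_{\min}$. We have $w_i\le1/q$, $|1-w_i|\le1/q$ and $\|\widehat m(X_i)\|\le2B$, so $\|\widehat\Psi_i\|\le3B/q$. This proves (a) and (b) when $s>1$. Assume $s\le1$.

*(a)* Given the model, the $\widehat\Psi_i$ are independent with mean $\mathbb E\psi_i$. Separating $\xi_i=0$ from $\xi_i=1$ gives

$$
\mathbb E\big[\|\widehat\Psi_i\|^2\mid X_i\big]\le(1-\pi_i)(2B)^2+\pi_i(3/\pi_i-2)^2B^2=(9/\pi_i-8)B^2\le 9B^2/q.
$$

Apply (3.1) with $a=3B/(qs)$, then (4.1) and Markov's inequality. With probability at least $1-\delta$,

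$$
\|G_N(\theta^\star)\|\le B\pi_{\rm nov}+\frac{9B^2}{qa}+as^2=B\pi_{\rm nov}+3Bs+\frac{3Bs}q.
$$

*(b)* Write $\widehat\Psi_i=O_i+R_i$, where

$$
O_i=w_i\psi_i+(1-w_i)m(X_i),\qquad R_i=(1-w_i)e_i.
$$

The $O_i$ are i.i.d. with mean $\mathbb E\psi_i$ and norm at most $2B/q$. Moreover,

$$
\mathbb E\big[\|O_i\|^2\mid X_i\big]=\|m(X_i)\|^2+\frac{\mathbb E[\|\psi_i\|^2\mid X_i]-\|m(X_i)\|^2}{\pi_i}\le\frac{B^2}q.
$$

By (3.1) and (4.1), $\mathbb E\,e^{Z_0/a_0}\le2$ for

$$
a_0=\frac{2B}{qs},\qquad Z_0=\Big\|\sum_iO_i\Big\|-NB\pi_{\rm nov}-\frac{NBs}2.
$$

Now fix a fold $k$. Condition on all the features, the data outside $I_k$ and the auxiliary variable. For $i\in I_k$, the $e_i$ are then fixed. The $R_i$ are independent and centered, with norm at most $a_k:=B/q$ and second moment

$$
(1/\pi_i-1)\|e_i\|^2\le a_k\|e_i\|.
$$

By (3.1), conditionally and hence unconditionally, $\mathbb E\,e^{Z_k/a_k}\le2$ for

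$$
Z_k=\Big\|\sum_{i\in I_k}R_i\Big\|-\sum_{i\in I_k}\|e_i\|.
$$

The triangle inequality and Lemma 3.2 give, with probability at least $1-\delta$,

$$
\|G_N(\theta^\star)\|-B\pi_{\rm nov}-\frac{Bs}2-\bar\Delta_N\le\frac1N\sum_{k=0}^KZ_k\le\Big(\frac{2B}{qs}+\frac{KB}q\Big)s^2.
$$

This is (b). If $Ks\le1$, its coefficient of $Bs$ is at most $1/2+3/q\le C$. Definition 2.1 then turns (a) or (b) into (1.1). $\square$

**Discussion.** Part (a) is the case of independent summands, which is what the published argument actually analyzes. It needs no centering of the score and no separate treatment of the nuisance error. In part (b), $\bar\Delta_N$ arises as the variance term of (3.1). The mean-bias condition on $\widehat m$ imposed by Ngnie (2026) is never used.

### 4.2 Limits of the unrestricted statement

**Proposition 4.5** (Neither condition can be dropped). *There are examples satisfying all the batch assumptions of Ngnie (2026) with the following properties.*

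*(i) For any odd $N$ and any $\delta$, the root is unique and violates (1.1) with probability one.*

*(ii) Fix $\delta<1/2$. For all large $K$ and all multiples $N$ of $K$ with $K\ge300\sqrt{N\ell}$, the root is unique and regular, and violates (1.1) with probability greater than $\delta$.*

*Proof.* In both examples $p=\kappa=1$, $\theta^\star=0$, $\pi_{\rm nov}=0$ and $\Psi_{\rm obs}=\Psi$. The score is smooth, $1$-Lipschitz and bounded by $B$ on $|\theta|\le1$. Also $\mathbb E\,\widehat m=m$, so the mean-bias condition holds.

*(i)* Let $X$ be constant, $Y$ a fair sign, $\xi=1$, $\widehat m=m$ and $B=2$. Take

$$
\Psi=\varepsilon\operatorname{arsinh}(\theta/\varepsilon)-Y.
$$

The root is $\widehat\theta=\varepsilon\sinh(\bar Y/\varepsilon)$, where $\bar Y$ is the sample mean. For odd $N$ we have $|\bar Y|\ge1/N$, so $|\widehat\theta|\ge\varepsilon\sinh(1/(N\varepsilon))$. This tends to infinity as $\varepsilon\to0$, while the right side of (1.1) stays equal to $24s$.

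*(ii)* Use folds of size $n=N/K$. Let $X\sim\text{Bernoulli}(1/n)$ and $\xi\sim\text{Bernoulli}(1/10)$ be independent, and take $Y=0$, $\Psi=\theta$ and $B=1$. Let $b_k$ indicate that $I_k$ contains exactly one index with $X_i=1$ and that this index has $\xi_i=1$. With an independent fair sign $\sigma$, use on fold $k$ the model

$$
\widehat m(x;\theta)=\theta+\sigma xg_k,\qquad g_k=\sum_{j\ne k}b_j\bmod 2.
$$

The function $G_N$ has slope one, so its root is unique and regular.

If $S=\sum_kb_k$ is even, then $g_k=b_k$ for every $k$. Hence $|\widehat\theta|=9S/N$ and $\bar\Delta_N=S/N$. Since $C=33$, inequality (1.1) fails when $7S>66\sqrt{N\ell}$, and in particular when $S\ge K/30$.

Finally, $S\sim\text{Binomial}(K,\gamma)$ with $\gamma=(1-1/n)^{n-1}/10\in[1/(10e),1/10]$. It is even with probability $(1+(1-2\gamma)^K)/2\ge1/2$. Because $1/(10e)>1/30$, Chebyshev's inequality gives $\Pr(S<K/30)\to0$ as $K\to\infty$, uniformly in $n$. $\square$

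For fixed $\delta<1/2$, the order $\sqrt N$ of the fold restriction in Theorem 4.4 is therefore optimal.

### 4.3 Regular roots under structural assumptions

**Assumption 4.6** (Smoothness). *Let $U=\{\theta:\|\theta-\theta^\star\|\le r\}$ with $r\in(0,\infty]$. Every map $f=\Psi_{\rm obs}(y,x;\cdot)$ and every map $f=\widehat m(x;\cdot)$ is $L$-Lipschitz on $U$, is differentiable at $\theta^\star$, and satisfies*

$$
\|f(\theta^\star+h)-f(\theta^\star)-\nabla f(\theta^\star)h\|\le\frac{\pi_{\min}}{8\kappa}\|h\|\qquad(\|h\|\le r).
$$

*Moreover, $\mathbb E\,\nabla\Psi_{\rm obs}(Y,X;\theta^\star)=J$.*

The displayed inequality holds with $r=\pi_{\min}/(4\kappa H)$ when the Jacobians are $H$-Lipschitz. It holds with $r=\infty$ for affine maps.

**Corollary 4.7** (Batch bound without a regularity hypothesis). *Under Assumptions 4.1–4.3 and 4.6, suppose that*

$$
N\ge\max\Big\{100K^2,\ \frac{576Kp^2\kappa^2L^2}{\pi_{\min}^2}\Big\}\log\frac{4p}\delta.
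$$

*Then, with probability at least $1-\delta$, every root in $U$ satisfies (1.1). On the same event, such a root exists whenever the right side of (1.1) is at most $r$.*

The proof, in Appendix A, applies the same two lemmas to the Jacobian.

### 4.4 Sequential estimation and anytime guarantees

Let the observations generate a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial. Set $\Delta_t=\widehat\Psi_t-\mathbb E_{t-1}\widehat\Psi_t$.

**Assumption 4.8** (Streaming design). *For every $t\ge1$:*

*(i) The model used at time $t$ is $\mathcal F_{t-1}$-measurable.*

*(ii) $\pi_t=\Pr(\xi_t=1\mid\mathcal F_{t-1},X_t)>0$ and $\xi_t\perp Y_t\mid(\mathcal F_{t-1},X_t)$.*

*(iii) $\|\Delta_t\|\le B$ and $\Pr(Y_t\notin\mathcal Y_{\rm obs}\mid\mathcal F_{t-1})\le\pi_{\rm nov}$.*

*(iv) $\mathbb E_{t-1}[\psi_t\mathbf 1\{Y_t\in\mathcal Y_{\rm obs}\}]=0$.*

Items (i)–(iii) are the sequential setting of Ngnie (2026). Item (iv), the conditional form of Assumption 4.3, is not stated there. Some such condition is needed to tie $\theta^\star$ to the stream.

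The published statement gives two different formulas for the variance $V_T$. We use $V_T=\sum_{t\le T}\mathbb E_{t-1}\|\Delta_t\|^2$ for the Euclidean norm and $V_T=\max_j\sum_{t\le T}\mathbb E_{t-1}\Delta_{t,j}^2$ for the maximum norm. Put

$$
\eta(v,\ell)=\sqrt{2v\ell}+\frac{B\ell}3,\qquad\delta_T=\frac{6\delta}{\pi^2T^2},\qquad\ell_T=\log\frac{2p}{\delta_T}.
$$

**Theorem 4.9** (Sequential bound). *Suppose Assumptions 4.1 and 4.8 hold.*

***Fixed time.*** *If $V_T\le v$ almost surely for a constant $v$, then with probability at least $1-\delta$ every regular root $\widehat\theta_T$ of $G_T$ satisfies*

$$
\|\widehat\theta_T-\theta^\star\|\le2\kappa\big(\eta(v,\ell)/T+B\pi_{\rm nov}\big).
$$

***All times.*** *With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all regular roots,*

$$
\|\widehat\theta_T-\theta^\star\|\le2\kappa\big(\eta(V_T,\ell_T)/T+B\pi_{\rm nov}\big).
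$$

The proof is in Appendix B.

**Discussion.** The second bound is the published time-uniform bound, with the random variance $V_T$ and with the nonnegative term $\bar\Delta_T$ removed. The first implies the published fixed-time bound when $V_T$ is deterministic.

For random $V_T$, the published fixed-time bound is false. Take $\Psi_{\rm obs}=\Psi=\theta-Y$, $\xi_t=1$, $\widehat m=m=\theta$, $\kappa=1$ and $B=2$, with constant features and no novel labels. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, and let $\tau$ be the first $t$ with

$$
|\varepsilon_1+\dots+\varepsilon_t|>2\eta(t,\ell)+4.
$$

The law of the iterated logarithm gives $\limsup_t|\varepsilon_1+\dots+\varepsilon_t|/\sqrt t=\infty$, so $\tau<\infty$ almost surely. Set $Y_t=\varepsilon_t\mathbf 1\{t\le\tau\}$, so that $V_T=\min(T,\tau)$. With the admissible upper bound $\pi_{\rm nov}=1/T$, the published claim reads $|Y_1+\dots+Y_T|\le2\eta(V_T,\ell)+4$. It fails on $\{\tau\le T\}$, whose probability tends to one.

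## 5 Discussion

### 5.1 Limitations

**Regularity.** Theorems 4.4 and 4.9 bound the parameter error only for regular roots. Corollary 4.7 removes this hypothesis for local roots in the batch setting. It requires smoothness of the model and a sample size that we have not optimized.

**Many folds.** When $K\ge2$ and $N<K^2\ell$, Theorem 4.4(b) remains valid, but its constant may exceed $C$. We determine the order of the threshold on $K$ and leave its best constant open.

### 5.2 Relation to other analyses

The published proofs use Hoeffding's inequality for the batch bound, and scalar and vector Freedman inequalities for the sequential bounds. Lemma 3.1 replaces all three and is proved here in full.

Velez (2026) proves asymptotic normality of the pooled cross-fitted estimator for $K=O(\sqrt N)$ under a convergence rate for the nuisance. Theorem 4.4(b) is a finite-sample bound in the same range and requires no rate. Parity rules are known extremal examples for cross-validation (see arXiv:2612.41595 and arXiv:2612.42377), and Proposition 4.5(ii) is a construction of that kind. Sfyraki & Wang (2026) give a sequential bound in terms of the realized predictable variance for scalar means over a finite horizon, using Freedman's inequality.

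### 5.3 Conclusion

Once regularity of the root is made explicit, the batch and sequential PPI bounds follow from one convexity inequality. The argument recovers the printed constants, covers both norms, and applies to cross-fitting with up to order $\sqrt N$ folds.

## A Detailed proof of Corollary 4.7

Let $D_i=\nabla\widehat\Psi_i(\theta^\star)-J$, viewed as a Euclidean vector under the Frobenius norm $\|\cdot\|_F$. For either choice of vector norm, $\|A\|_{\rm op}\le\sqrt p\,\|A\|_F$ and $\|A\|_F\le\sqrt p\,\|A\|_{\rm op}$. Since $\|J\|_{\rm op}\le L$, we have $\kappa L\ge1$ and

$$
\|D_i\|_F\le b:=3\sqrt p\,L/\pi_{\min}.
$$

Given the data outside $I_k$ and the auxiliary variable, the $D_i$ with $i\in I_k$ are independent and centered. Apply (3.1) to each fold with $a=8\kappa\sqrt p\,b^2\ge b$, and add the folds by Lemma 3.2. With probability at least $1-\delta/2$,

$$
\|\nabla G_N(\theta^\star)-J\|_{\rm op}\le\sqrt p\,\Big(\frac{b^2}a+\frac{Ka\log(4/\delta)}N\Big)\le\frac1{8\kappa}+\frac1{8\kappa},
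$$

because $N\ge64Kp\kappa^2b^2\log(4/\delta)$.

Since $w_i+|1-w_i|\le2/\pi_{\min}$, Assumption 4.6 bounds the first-order remainder of $G_N$ by $\|h\|/(4\kappa)$. On the event above, therefore,

$$
\|G_N(\theta^\star+h)-G_N(\theta^\star)-Jh\|\le\frac{\|h\|}{2\kappa}\qquad(\|h\|\le r).\tag{A.1}
$$

As $\|Jh\|\ge\|h\|/\kappa$, every root in $U$ is regular.

Now apply Theorem 4.4(b) at level $\delta/2$. The corresponding value $s'=\sqrt{\log(4p/\delta)/N}$ satisfies $s'\le\sqrt2\,s$ and $Ks'\le1/10$. Since $\sqrt2\,(1/2+2.1/\pi_{\min})\le C$, the quantity $\rho:=2\kappa\|G_N(\theta^\star)\|$ is at most the right side of (1.1). The two events hold together with probability at least $1-\delta$, which proves the first claim.

If $\rho\le r$, then (A.1) gives, for $\|h\|\le\rho$,

$$
\|h-J^{-1}G_N(\theta^\star+h)\|\le\kappa\|G_N(\theta^\star)\|+\|h\|/2\le\rho.
$$

By Brouwer's theorem, a continuous map of a compact convex subset of $\mathbb R^p$ into itself has a fixed point. A fixed point $h$ of this map gives the root $\theta^\star+h\in U$. $\square$

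## B Detailed proof of Theorem 4.9

Assumption 4.8 gives $\mathbb E_{t-1}\widehat\Psi_t=\mathbb E_{t-1}\psi_t$, which has norm at most $B\pi_{\rm nov}$. With $M_T=\sum_{t\le T}\Delta_t$, it follows that

$$
\|G_T(\theta^\star)\|\le\|M_T\|/T+B\pi_{\rm nov}.
$$

It remains to bound $\|M_T\|$. As in Theorem 4.4, we may work in the Euclidean norm with $2p$ replaced by $2$. By scaling, we take $B=1$.

**A family of lines.** For $0<\lambda<6$,

$$
\frac{2\varphi(\lambda)}{\lambda^2}=\sum_{n\ge0}\frac{2\lambda^n}{(n+2)!}\le\sum_{n\ge0}\frac{(n+1)\lambda^n}{6^n}=\frac1{(1-\lambda/6)^2}.
$$

Indeed, the constant coefficients agree, and the ratios of consecutive coefficients satisfy $\frac1{n+3}\le\frac{n+2}{6(n+1)}$ because $n\le n^2$. Thus $\varphi(\lambda)\le18/k^2$ for $\lambda=6/(k+1)$ and any real $k>0$.

Ville's inequality (1939) states that a nonnegative supermartingale with $W_0=1$ satisfies $\Pr(\sup_nW_n\ge x)\le1/x$. Apply it to Lemma 3.1. For any $k,u>0$, with probability at least $1-2e^{-u}$,

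$$
\|M_T\|\le\frac{k+1}6\Big(u+\frac{18V_T}{k^2}\Big)\qquad\text{for all }T.\tag{B.1}
$$

**Fixed time.** If $v=0$, then $M_T=0$ almost surely. Otherwise take $u=\ell$ and $k=\sqrt{18v/\ell}$. The right side of (B.1) is at most $(k+1)\ell/3=\eta(v,\ell)$.

**All times.** Put

$$
\eta_T=\eta(V_T,\ell_T),\qquad z_T=\frac{3\eta_T}{\ell_T}=1+\sqrt{\frac{18V_T}{\ell_T}},\qquad k_T=\lfloor z_T\rfloor\ge1.
$$

The value $k_1$ is deterministic because $\mathcal F_0$ is trivial. Apply (B.1) to every integer $k\ge1$ with $u=\ell_k$, exchanging the levels of lines $1$ and $2$ if $k_1=2$. All these lines hold together with probability at least $1-\sum_k\delta_k=1-\delta$.

On this event, fix $T$. If $\eta_T\ge T$, then $\|M_T\|\le T\le\eta_T$. Otherwise $z_T<3T/\ell_T$. Since $\ell_T>\log(3T^2)>\min(T,3)$, we get $k_T\le\max(T,2)$. By the assignment above, line $k_T$ therefore has level $u\le\ell_T$. Writing $k=k_T$ and $z=z_T$, we obtain

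$$
\|M_T\|\le\frac{\ell_T}6\,(k+1)\Big(1+\frac{(z-1)^2}{k^2}\Big)\le\frac{\ell_Tz}3=\eta_T.
$$

For the last inequality, the function $z\mapsto(k+1)\big(1+(z-1)^2/k^2\big)-2z$ is convex. It equals $(1-k)/k^2\le0$ at $z=k$ and vanishes at $z=k+1$, so it is nonpositive on $[k,k+1]$.

Definition 2.1 now gives both parameter bounds. $\square$
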